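\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}
\title[Deviations for incomplete U-statistics]{Moderate and large deviations for bounded incomplete U-statistics over triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
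We determine the exponential rates of the tail probabilities of a randomly diluted U-statistic, conditionally on the dilution. The order is fixed, the kernels are centered and uniformly bounded, and the expected number $N$ of summands is $o(n^2)$. Kernel and distribution may otherwise depend arbitrarily on the sample size $n$. For kernels of variance one and probabilities $e^{-s}$ with $1\ll s\ll\min(n,N)$, we prove a variational formula in which a change of the law of the sample competes with Gaussian noise. It is the same with and without conditioning. For $s$ proportional to $n$ and $N\gg n$, the Gaussian term is replaced by the free energy of a mean-field spin glass, whose existence we deduce from a recent theorem of Ho. For the kernel $xy$ and random signs, the rate of the lower tail is then the Legendre transform of the Sherrington--Kirkpatrick free energy.
\end{abstract}

\maketitle

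\section{Introduction}
A U-statistic of order $m$ is the average of a kernel over all $m$-element subsets of a sample \cite{Hoe48}. As there are many such subsets, Blom \cite{Blo76} suggested using only some of them, and Janson \cite{Jan84} found the limit laws when they are selected at random. A sufficiently strong dilution makes the statistic asymptotically normal even for a degenerate kernel (see also \cite{CK19}). For $m=2$, L\"owe and Terveer \cite{LT21} proved a Central Limit Theorem (CLT) in which the kernel, the law of the observations and the selection probability all vary with the sample size.

A CLT leaves open how far into the tails the normal law can be trusted, and what takes its place further out. Since the subsets are usually drawn once and then kept, one would like to know this conditionally on their choice. For complete U-statistics with a fixed kernel, large deviations are the subject of \cite{EL95}, and moderate deviations for every degree of degeneracy that of \cite{ES03}. Bhattacharya, Deb and Mukherjee \cite{BDM} treat a fixed kernel with weights that converge in the cut norm. Their deviations are of the order of the total weight, a scale on which the noise caused by the dilution is not seen. Below that scale, the results we know for incomplete U-statistics are exponential upper bounds \cite{Mau22,Gir24,Ke26} and a Cram\'er-type theorem for a self-normalized statistic within its Gaussian zone \cite{Cra27}. At the other extreme, Dembo, Montanari and Sen \cite{DMS17} and Sen \cite{Sen18} related the \emph{maximum} of a diluted sum, for a fixed kernel on a finite alphabet, to the ground state of a Gaussian spin glass.

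In this note we compute the rates for triangular arrays of bounded kernels of any fixed order, when the number of summands is subquadratic. The kernels need not converge or be smooth, and nothing is assumed about their degeneracy or their spectrum.

We now fix the setting. Let $m\ge2$. For each $n$, let $X_1,\dots,X_n$ be independent with law $\mu=\mu_n$ on a standard Borel space $\cX=\cX_n$. A \emph{kernel} is a bounded, symmetric, measurable function on $\cX^m$. For a kernel $f$ and a probability measure $\nu$ on $\cX$, put
\[
\nu[f]=\int f\,d\nu^m,\qquad H(\nu)=H(\nu\mid\mu),
\]
where $\nu^m$ is the product measure and $H(\cdot\mid\cdot)$ is relative entropy. Let $h=h_n$ be a kernel with $\mu[h]=0$. The letter $I$ runs through the $L=\binom nm$ subsets of $\{1,\dots,n\}$ of size $m$, and $X_I=(X_i)_{i\in I}$. Let the $Z_I$ be independent Bernoulli variables with parameter $p=p_n$, independent of the sample. We study
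\[
S_n=\sum_I Z_I\,h(X_I),\qquad N=pL .
\]
Thus $N$ is the expected number of summands. For $m=2$ the assumption $np\to\infty$ of \cite{LT21} reads $N\gg n$, where $a\ll b$ means $a/b\to0$. We write $\P_Z$ and $\E_Z$ for probability and expectation given $(Z_I)$, and mostly suppress the index $n$.

In this generality the rates need not converge, so we describe the tails through their quantiles. Lower tails are obtained by changing the sign of $h$.

\begin{definition}\label{def:q}
Let $s=s_n\to\infty$ and $\Delta_n>0$. A deterministic sequence $Q_n$ is a \emph{quenched $e^{-s}$-quantile up to $o(\Delta_n)$} if for every $\eps>0$, with probability tending to one,
\[
\P_Z(S_n\ge Q_n+\eps\Delta_n)\le e^{-(1-\eps)s},\qquad
\P_Z(S_n\ge Q_n-\eps\Delta_n)\ge e^{-(1+\eps)s}.
\]
It is an \emph{annealed} one if the same holds for large $n$ with $\P$ in place of $\P_Z$.
\end{definition}

Our first result concerns moderate deviations.

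\begin{theorem}\label{thm:mod}
Assume that $\mu[h^2]=1$, $|h|\le K=K_n$, $s\to\infty$, and
\begin{equation}\label{eq:ass}
NK^2\ll n^2,\qquad sK^2\ll\min(n,N).
\end{equation}
Then
\begin{equation}\label{eq:Q}
Q_n(s)=\sup_{\nu:\ nH(\nu)\le s}\Bigl\{N\nu[h]+\sqrt{2N\bigl(s-nH(\nu)\bigr)}\Bigr\}
\end{equation}
is both a quenched and an annealed $e^{-s}$-quantile up to $o(Q_n(s))$.
\end{theorem}

In words, the sample spends a part $nH(\nu)$ of the exponent $s$ on imitating a sample from $\nu$, and the rest is spent on Gaussian noise of variance $N$. This gives an exact criterion for the tail to be that of the noise alone.

\begin{cor}\label{cor:gauss}
Under the assumptions of Theorem \ref{thm:mod}, the convergence $s^{-1}\log\P_Z(S_n\ge t\sqrt{Ns})\to-t^2/2$ in probability holds for all $t>0$ if and only if
\[
\sup\{\nu[h]:nH(\nu)\le cs\}\ll\sqrt{s/N}\qquad\text{for all }c>0.
\]
\end{cor}

When the $Z_I$ are frozen, the noise has to be produced by the way in which the sample values are assigned to the indices. At speed $n$ the supply of assignments becomes a constraint. To measure it, let $g_I$ be independent standard normal variables. For an array $a=(a_I)$ indexed by the $m$-subsets of $\{1,\dots,k\}$, put
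\[
F_k(a,\beta)=\frac1k\,\E\log\frac1{k!}\sum_{\pi}\exp\Bigl(\beta\sqrt{k\big/\tbinom km}\,\sum_Ig_I\,a_{\pi(I)}\Bigr),
\]
where $\pi$ runs through the permutations of $\{1,\dots,k\}$.

\begin{prop}\label{prop:F}
Let $|f|\le1$ be a kernel and let $Y_1,Y_2,\dots$ be independent with law $\nu$, where $f$ and $\nu$ do not depend on $k$. Then
\[
\cF(\nu,f,\beta)=\lim_{k\to\infty}\E F_k\bigl((f(Y_I))_I,\beta\bigr)
\]
exists. As a function of $\beta\in\R$ it is even and convex, vanishes at $0$, and has a $1$-Lipschitz derivative.
\end{prop}

The existence of the limit rests on a recent preprint of Ho \cite{Ho26}. For $\gamma\ge0$ define
\[
\cE(\nu,f,\gamma)=\inf_{\beta>0}\frac{\gamma+\cF(\nu,f,\beta)}{\beta}\in\bigl[0,\sqrt{2\gamma}\,\bigr].
\]
Our main result is the following.

\begin{theorem}\label{thm:large}
Assume that $|h|\le1$ and $n\ll N\ll n^2$, and fix $\alpha>0$. Then
\begin{equation}\label{eq:Qstar}
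Q_n^*(\alpha)=\sup_{\nu:\ H(\nu)\le\alpha}\Bigl\{N\nu[h]+\sqrt{Nn}\;\cE\bigl(\nu,h,\alpha-H(\nu)\bigr)\Bigr\}
\end{equation}
is a quenched $e^{-\alpha n}$-quantile up to $o(\sqrt{Nn})$. Replacing $\cE(\nu,h,\gamma)$ by $\sqrt{2\gamma\,\nu[h^2]}$ gives an annealed one.
\end{theorem}

For a fixed kernel with $\sup\{\nu[h]:H(\nu)\le\alpha\}$ strictly increasing in $\alpha$, the first term decides and one finds the rate of the complete U-statistic. The second term decides, for instance, in the lower tail of a statistic that estimates a nonnegative functional vanishing at $\mu$. This is the situation of kernel tests of fit or of independence under the null hypothesis.

\begin{rem}\label{rem:SK}
The kernel $h(x,y)=xy$ is used in \cite{LT21} to show that the CLT can fail without dilution. Let the $X_i$ be fair signs and $n\ll N\ll n^2$. We will see in Section \ref{sec:fixed} that the two tails are very different. For $\sqrt N\ll a\ll N$, in probability,
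\[
-\log\P_Z(S_n\ge a)\sim
\begin{cases}a^2/(2N),&a\le n/2,\\ na/(2N)-n^2/(8N),&a\ge n/2,\end{cases}
\]
where $\sim$ means that the ratio tends to one. For the lower tail let
\[
F_{\rm SK}(b)=\lim_{n\to\infty}\frac1n\E\log2^{-n}\sum_{x\in\{\pm1\}^n}\exp\Bigl(\frac b{\sqrt n}\sum_{i<j}g_{ij}x_ix_j\Bigr)
\]
be the Sherrington--Kirkpatrick free energy, given by the Parisi formula \cite{Tal06}, and let $P_*=\lim_{b\to\infty}F_{\rm SK}(b)/b\approx0.763$. For $0<t\ne\sqrt2P_*$, in probability,
\begin{equation}\label{eq:SK}
-\frac1n\log\P_Z\bigl(S_n\le-t\sqrt{Nn}\bigr)\to\sup_{\beta\ge0}\bigl\{\beta t-F_{\rm SK}(\sqrt2\beta)\bigr\}.
\end{equation}
It is known that $F_{\rm SK}(b)\le b^2/4$, with equality exactly for $|b|\le1$ \cite{ALR87,Ton02}. So the rate equals $t^2/2$ for $t\le1/\sqrt2$, is strictly larger beyond this point, and is infinite for $t>\sqrt2P_*$, in agreement with \cite{DMS17}. The annealed rate is $t^2/2$ for all $t>0$.
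\end{rem}

The condition $N\ll n^2$ cannot be dropped from Theorem \ref{thm:mod}, see Remark \ref{rem:sharp}. We do not treat unbounded kernels, nor the speed $n$ when $N=O(n)$.

The paper is arranged as follows. Section \ref{sec:mod} contains the proof of Theorem \ref{thm:mod}. In Section \ref{sec:F} we prove Proposition \ref{prop:F} and show that the free energy is stable under approximation in the cut norm. Theorem \ref{thm:large} is proved in Section \ref{sec:large}. In Section \ref{sec:fixed} we evaluate the formulas for a fixed kernel. Three technical lemmas are proved in the appendix.

\section{Proof of Theorem \ref{thm:mod}}\label{sec:mod}
Throughout, $C$ denotes constants depending only on $m$, and $C_\beta$ constants depending only on $\beta$. For a kernel $f$ and $x,x'\in\cX^n$ let
\[
U(f)=\frac1L\sum_If(x_I),\qquad R_f(x,x')=\frac1L\sum_If(x_I)f(x'_I).
\]
Subsets of $\cX^n$ and functions on it are identified with events and random variables. Then
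\[
S_n=NU(h)+W,\qquad W=\sum_I(Z_I-p)h(X_I).
\]
Note that $N\ll n^2$ implies $p\to0$. We will use the standard inequalities
\begin{equation}\label{eq:ent}
\rho'(A)\log\frac1{\rho(A)}\le H(\rho'\mid\rho)+\log2
\end{equation}
for probability measures $\rho,\rho'$, and
\begin{equation}\label{eq:ui}
\nu\bigl(d\nu/d\mu>e^T\bigr)\le H(\nu)/(T-1),\qquad T>1.
\end{equation}

Both theorems rest on two lemmas, which are proved in the appendix. The first says that a sample conditioned on a rare symmetric event resembles an independent sample from a random law. Its proof conditions on a small part of the sample. This device is due to Montanari \cite{Mon08} and Raghavendra and Tan \cite{RT12}. It was used for exchangeable laws in \cite{BGK23} and for tail probabilities in \cite{KS23}.

\begin{lem}\label{lem:pin}
Let $n\ge4(m+1)$ and $0<\delta\le1/4$. Let $B\subset\cX^n$ be invariant under permutations, with $\mu^n(B)=e^{-b}>0$. There is a random probability measure $\nu$ on $\cX$ such that for all $u\ge0$ and all kernels $f$:
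\begin{enumerate}
\item[(a)] $\P\bigl((1-\delta)nH(\nu)>b+u\bigr)\le e^{-u}$;
\item[(b)] $\bigl|\E\nu[f]-\E[U(f)\mid B]\bigr|\le C\|f\|_\infty\sqrt{b/\delta}\,/n$;
\item[(c)] if $U(f)$ takes values in an interval $J$ on $B$, then
\[
\E\operatorname{dist}(\nu[f],J)\le C\|f\|_\infty\bigl(\sqrt{b/\delta}\,/n+n^{-1/2}\bigr).
\]
\end{enumerate}
\end{lem}

The second lemma replaces the dilution by Gaussian weights, in the spirit of \cite{CH06,DMS17,Sen18}, and allows us to change the kernel at the same time. For $s\ge1$, $\beta\in\R$ and a probability measure $\rho$ on $\cX^n$, put
\[
F^Z(\rho,f)=\frac1s\log\int\exp\Bigl(\beta\sqrt s\sum_I\frac{Z_I-p}{\sqrt N}f(x_I)-\frac{\beta^2s}2R_f(x,x)\Bigr)d\rho(x).
\]
Define $F^g(\rho,f)$ in the same way, with $g_I/\sqrt L$ in place of $(Z_I-p)/\sqrt N$.

\begin{lem}\label{lem:comp}
Let $f,f'$ be kernels with $R_f(x,x)\le2$ and $R_{f'}(x,x)\le2$ for $\rho$-almost all $x$. Suppose that $\eps,\Gamma>0$ and $(\rho\otimes\rho)(|R_f-R_{f'}|>\eps)\le e^{-\Gamma s}$. Then
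\[
|\E F^g(\rho,f)-\E F^g(\rho,f')|\le C_\beta(\eps+\Gamma^{-1}).
\]
If also $|f|\le K$ and $|\beta|K\sqrt{s/N}\le1$, then $\V F^Z(\rho,f)\le C_\beta/s$ and
\[
|\E F^Z(\rho,f)-\E F^g(\rho,f')|\le C_\beta\bigl(\eps+\Gamma^{-1}+p+K\sqrt{s/N}\bigr).
\]
\end{lem}

For the rest of this section the assumptions of Theorem \ref{thm:mod} are in force. Write $Q=Q_n(s)$ and $M(u)=\sup\{N\nu[h]:nH(\nu)\le u\}\ge0$. By \eqref{eq:Q} and \eqref{eq:ass},
\begin{equation}\label{eq:basic}
Q\ge M(u)+\sqrt{2N(s-u)}\quad(0\le u\le s),\qquad NK\sqrt s/n\ll\sqrt{Ns}\le Q.
\end{equation}
We first deal with the complete U-statistic.

\begin{lem}\label{lem:U}
Fix $\eps>0$.
\begin{enumerate}
\item[(a)] For fixed $0\le\theta<\theta'\le1$ and large $n$,
\[
\P\bigl(NU(h)>M(\theta's)+\eps Q\bigr)\le e^{-\theta s}.
\]
\item[(b)] For every sequence $\nu=\nu_n$ with $nH(\nu)\le s$,
\[
\P\bigl(NU(h)\ge N\nu[h]-\eps Q\bigr)\ge e^{-nH(\nu)-o(s)}.
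\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Expand $\nu[h]$ in powers of $\nu-\mu$. By Pinsker's inequality, it differs from its linear term by at most $CKH(\nu)$. If $w=nH(\nu)\ge1$, then $\tilde\nu=\mu+(\nu-\mu)/w$ has $nH(\tilde\nu)\le1$ by convexity. Comparing the linear terms of $\nu$ and $\tilde\nu$ gives, for large $n$,
\begin{equation}\label{eq:growth}
N\nu[h]\le w\bigl(M(1)+CNK/n\bigr)\le2Q\,nH(\nu).
\end{equation}
Suppose that the event in (a) has probability $e^{-b}$ with $b<\theta s$ for infinitely many $n$. Apply Lemma \ref{lem:pin} to it, with a fixed $\delta$ such that $\theta+\delta\le(1-\delta)\theta'$. By part (b) of that lemma and \eqref{eq:basic},
\[
N\E\nu[h]\ge M(\theta's)+(\eps-o(1))Q.
\]
By part (a), $\E[nH(\nu)\1\{nH(\nu)>\theta's\}]\le Cse^{-\delta s}\to0$. With \eqref{eq:growth} this yields $N\E\nu[h]\le M(\theta's)+o(Q)$, a contradiction.

(b) Let $T=\sqrt s$ and $\kappa=\nu(d\nu/d\mu>e^T)$, so that $\kappa\le2\sqrt s/n$ by \eqref{eq:ui}. Let $\nu'$ be $\nu$ conditioned on $\{d\nu/d\mu\le e^T\}$, and let $\phi=d\nu'/d\mu$. Then
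\[
|\nu'[h]-\nu[h]|\le CK\sqrt s/n,\qquad
H(\nu')\le\frac{H(\nu)-T\kappa}{1-\kappa}-\log(1-\kappa)\le\frac{H(\nu)}{1-\kappa}.
\]
The elementary inequality $x\log^2x\le(2+\log_+x)(x\log x-x+1)$ shows that $\sum_i\log\phi(X_i)$ has variance $O(s^{3/2})$ under $(\nu')^n$. So this sum is at most $nH(\nu)+o(s)$ with $(\nu')^n$-probability tending to one.

Under the same measure, the Hoeffding decomposition reads
\[
U(h)=\nu'[h]+\frac mn\sum_i\psi(X_i)+Y,
\]
where $\psi$ is centered, $|\psi|\le2K$, and $\E Y^2\le CK^2/n^2$. We have $\sum_i\psi(X_i)\ge-CK$ with probability at least $1/3$. This follows from the Berry--Esseen theorem if the variance of the sum exceeds a large multiple of $K^2$, and from Chebyshev's inequality otherwise. Hence, with $(\nu')^n$-probability at least $1/4$,
\[
U(h)\ge\nu[h]-CK\sqrt s/n\quad\text{and}\quad\prod_i\phi(X_i)\le e^{nH(\nu)+o(s)}.
\]
A change of measure and \eqref{eq:basic} give the claim.
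\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
Both $R_h(x,x)$ under $\mu^n$ and $R_h(x,x')$ under $\mu^{2n}$ are U-statistics, with means $1$ and $0$. Their kernels are bounded by $K^2$ and have variance at most $K^2$. Since $n/K^2\gg s$, Bernstein's inequality for U-statistics \cite{Hoe63} provides $\eps_n\to0$ and $\Gamma_n\to\infty$ such that, with $G=\{x:|R_h(x,x)-1|\le\eps_n\}$,
\begin{equation}\label{eq:super}
\mu^n(G^c)\le e^{-\Gamma_ns},\qquad\mu^{2n}(|R_h|>\eps_n)\le e^{-\Gamma_ns}.
\end{equation}

\emph{Upper bound.} Fix $\eps>0$ and an integer $k$. Since $Ks\ll\sqrt{Ns}$, Bernstein's inequality for the $Z_I$ shows that on $G$, for large $n$,
\[
\P\bigl(W\ge\sqrt{2Nw}+\eps Q\mid X_1,\dots,X_n\bigr)\le e^{-w},\qquad0\le w\le s.
\]
Put $a_0=-\infty$ and $a_j=M(js/k)+\eps Q$ for $1\le j\le k$. By Lemma \ref{lem:U}(a), $\P(NU(h)>a_j)\le e^{-(j-1)s/k}$ for $0\le j\le k$. If $a_{j-1}<NU(h)\le a_j$ and $S_n\ge(1+2\eps)Q$, then \eqref{eq:basic} gives $W\ge\sqrt{2N(1-j/k)s}+\eps Q$. Therefore
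\[
\P\bigl(S_n\ge(1+2\eps)Q\bigr)\le e^{-\Gamma_ns}+(k+1)e^{-(1-2/k)s}.
\]
This is the annealed upper bound. The quenched one follows by Markov's inequality.

\emph{Lower bound.} It suffices to prove the quenched bound, and to do so along some subsequence of any given subsequence. Choose $\nu=\nu_n$ attaining the supremum in \eqref{eq:Q} up to $1$. We may assume that $nH(\nu)/s\to\theta\in[0,1]$. Let
\[
A=G\cap\{NU(h)\ge N\nu[h]-\eps Q\},\qquad\rho=\mu^n(\cdot\mid A).
\]
By Lemma \ref{lem:U}(b) and \eqref{eq:super}, $\mu^n(A)\ge e^{-(\theta+o(1))s}$. Thus Lemma \ref{lem:comp} applies with $f=h$, $f'=0$, and the parameters $\eps_n$ and $\Gamma_n-3$. It gives $F^Z(\rho,h)\to0$ in probability, that is,
\[
\frac1s\log\E_Z\bigl[e^{\beta\sqrt{s/N}\,W}\mid A\bigr]\to\frac{\beta^2}2 .
\]
Along a further subsequence this holds almost surely for all rational $\beta$, and by convexity for all $\beta$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ98} now yields
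\[
\P_Z\bigl(W>(\sqrt{2(1-\theta)}-\eps)\sqrt{Ns}\mid A\bigr)\ge e^{-(1-\theta+o(1))s}.
\]
On the intersection of this event with $A$ we have $S_n\ge(1-3\eps)Q$ for large $n$. Multiplying by $\mu^n(A)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
The condition says that $M(cs)\ll\sqrt{Ns}$ for all $c$. It implies $Q_n(cs)\sim\sqrt{2Ncs}$, and Theorem \ref{thm:mod} gives the convergence. Conversely, the convergence and Theorem \ref{thm:mod} force $\limsup Q_n(c's)/\sqrt{Ns}\le\sqrt{2c'}$ for all $c'>0$. By \eqref{eq:basic}, $\limsup M(cs)/\sqrt{Ns}\le\sqrt{2c'}-\sqrt{2(c'-c)}$ for $c'>c$. Let $c'\to\infty$.
\end{proof}

\section{Existence and regularity of the free energy}\label{sec:F}
In this section and the next, $s=n$ in the definitions of $F^Z$ and $F^g$. We use the following special case of the main result of \cite{Ho26}; see \cite{CHI26} for further work on the limit.

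\begin{theorem}[Ho]\label{thm:Ho}
Let $\varrho$ be a finitely supported probability measure on the unit ball of $\R^d$. Let $\xi$ be a polynomial on $\R^{d\times d}$ such that for each $k$ there is a centered Gaussian process $V_k$ on $\R^{d\times k}$ with $\E V_k(\sigma)V_k(\tau)=k\,\xi(\sigma\tau^{\mathsf T}/k)$. Then
\[
\frac1k\E\log\int\exp\Bigl(V_k(\sigma)-\frac k2\xi(\sigma\sigma^{\mathsf T}/k)\Bigr)d\varrho^k(\sigma)
\]
converges as $k\to\infty$.
\end{theorem}

The reference measure here is a product measure, whereas ours has a prescribed empirical distribution. The next lemma, proved in the appendix, bridges the gap.

\begin{lem}\label{lem:cover}
Let a finite group act transitively on a finite set $T$. Let $V$ be a centered Gaussian process on $T$, with variance at most $v$, whose law is invariant under the group. For nonempty $A\subset T$ put $\Phi(A)=\log(|A|^{-1}\sum_{x\in A}e^{V(x)})$. Then, with $c=2+\log|T|$,
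\[
0\le\E\Phi(T)-\E\Phi(A)\le\log c+\sqrt{2v\log(c|T|/|A|)}.
\]
\end{lem}

We also recall a consequence of Gaussian interpolation. If $V,V'$ are centered Gaussian processes on a finite set, with covariances $c,c'$, then
\begin{equation}\label{eq:gi}
\Bigl|\E\log\sum_xe^{V(x)-c(x,x)/2}-\E\log\sum_xe^{V'(x)-c'(x,x)/2}\Bigr|\le\frac12\max|c-c'|.
\end{equation}
For $y\in\cX^n$ let $\hat y$ be its empirical measure, and let $\rho_y$ be the law of a uniformly random rearrangement of $y$. For fixed $\beta$ put
\[
P_n(y,f)=\E F^g(\rho_y,f)=F_n\bigl((f(y_I))_I,\beta\bigr)-\tfrac12\beta^2R_f(y,y).
\]
Applying \eqref{eq:gi} on the set of permutations gives, for $|f|,|f'|\le1$,
\begin{equation}\label{eq:lip}
|P_n(y,f)-P_n(y',f')|\le\frac{\beta^2}L\sum_I|f(y_I)-f'(y'_I)|.
\end{equation}

\begin{lem}\label{lem:finite}
Let $\cX=\{1,\dots,D\}$. There is a function $\cP(w,f,\beta)$, Lipschitz in the probability vector $w$ and the kernel $|f|\le1$, such that $P_n(y,f)-\cP(\hat y,f,\beta)\to0$ uniformly in $y$ and $f$.
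\end{lem}

\begin{proof}
The quantity $P_n(y,f)$ depends on $y$ only through $\hat y$. By \eqref{eq:lip} it is Lipschitz in $(\hat y,f)$, uniformly in $n$. By compactness it is therefore enough to show that it converges when $f$ is fixed and $\hat y\to w$. We group the coordinates into blocks, as is done for spherical spins in \cite{Che26}.

Fix $\ell$, and let $T_\ell$ be the set of all words of length $\ell$ with one fixed empirical measure, at distance at most $D/\ell$ from $w$. Write $n=k\ell+r$ with $0\le r<\ell$. Let $A$ consist of the words made of $k$ blocks from $T_\ell$ followed by $r$ ones, and let $T$ be the set of all their rearrangements. The usual bounds on multinomial coefficients give $|T|\le n^\ell(\ell+1)^{Dk}|A|$. Let $\rho_A$ be uniform on $A$. By Lemma \ref{lem:cover} and \eqref{eq:lip},
\begin{equation}\label{eq:block}
\limsup_{n\to\infty}|P_n(y,f)-\E F^g(\rho_A,f)|\le|\beta|\sqrt{\frac{2D\log(\ell+1)}\ell}+\frac{C\beta^2D}\ell .
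\end{equation}
Encode the $i$-th block of $x\in A$ by the unit vector $\sigma_i\in\R^{\ell D}$ with entries $\sigma_i(j,c)=\ell^{-1/2}\1\{x_{(i-1)\ell+j}=c\}$. For arbitrary $\sigma\in\R^{\ell D\times k}$ define
\[
V_k(\sigma)=\beta\sqrt\ell\,k^{-(m-1)/2}\sum_{\mathbf i,\mathbf j}g_{\mathbf i,\mathbf j}\sum_{\mathbf c\in\cX^m}f(\mathbf c)\prod_{u=1}^m\sigma_{i_u}(j_u,c_u),
\]
where $\mathbf i\in\{1,\dots,k\}^m$, $\mathbf j\in\{1,\dots,\ell\}^m$, and the $g_{\mathbf i,\mathbf j}$ are independent standard normal. Its covariance is $k\xi(\sigma\tau^{\mathsf T}/k)$ with
\[
\xi(q)=\beta^2\ell\sum_{\mathbf c,\mathbf c'}f(\mathbf c)f(\mathbf c')\prod_{u=1}^m\sum_{j=1}^\ell q_{(j,c_u),(j,c'_u)}.
\]
On $A\times A$ this covariance is $\beta^2k\ell$ times the V-statistic corresponding to $R_f$, computed from the first $k\ell$ coordinates. So it differs from $\beta^2nR_f$ by at most $C\beta^2\ell$. By \eqref{eq:gi} and Theorem \ref{thm:Ho}, $\E F^g(\rho_A,f)$ converges. Now let $\ell\to\infty$ in \eqref{eq:block}.
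\end{proof}

A \emph{step kernel} is a kernel that depends on each argument only through its class in a finite measurable partition of $\cX$. It can be viewed as a kernel on the set of classes.

\begin{proof}[Proof of Proposition \ref{prop:F}]
We write $n$ for $k$. For a step kernel, $\E P_n((Y_i)_{i\le n},f)$ converges by Lemma \ref{lem:finite} and the law of large numbers. Every kernel is the limit in $L^1(\nu^m)$ of its averages over finer and finer finite partitions. So by \eqref{eq:lip} the limit exists in general. We again call it $\cP(\nu,f,\beta)$, and we have
\begin{equation}\label{eq:L1}
\begin{gathered}
\cF(\nu,f,\beta)=\cP(\nu,f,\beta)+\tfrac12\beta^2\nu[f^2],\\
|\cP(\nu,f,\beta)-\cP(\nu,f',\beta)|\le\beta^2\nu[|f-f'|].
\end{gathered}
\end{equation}

Clearly $F_n(a,\cdot)$ is even and vanishes at $0$. The remaining assertions follow once we show that $0\le\partial_\beta^2F_n(a,\beta)\le1$ whenever all $|a_I|\le1$. Let $v_\pi=\sqrt{n/L}\,(a_{\pi(I)})_I\in\R^L$, so that $|v_\pi|^2\le n$, and let $\Phi(g)=\log\sum_\pi e^{\beta g\cdot v_\pi}$. Draw $g$ first, then draw $\pi$ with probability $e^{\beta g\cdot v_\pi-\Phi(g)}$, and put $V=g\cdot v_\pi$. Then
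\[
0\le n\,\partial_\beta^2F_n(a,\beta)=\E\,\V(V\mid g)\le\V V.
\]
Now condition on $\pi$ instead. The conditional density of $g$ is proportional to
\[
\exp\bigl(\beta g\cdot v_\pi-\Phi(g)-|g|^2/2\bigr),
\]
and $\Phi$ is convex. By the Brascamp--Lieb inequality \cite{BL76}, the conditional covariance matrix of $g$ is at most the identity. Hence $\V(V\mid\pi)\le n$. The orthogonal map $g\mapsto(g_{\pi^{-1}(I)})_I$ preserves $\Phi$ and takes $v_\pi$ to $v_{\rm id}$. So $\E[V\mid\pi]$ does not depend on $\pi$, and $\V V\le n$.
\end{proof}

In a triangular array the kernels cannot be approximated in $L^1$ with a bounded number of steps. This is possible, however, in the cut norm
\[
\|f\|_\mu=\sup\Bigl\{\Bigl|\int f(x)\prod_{j=1}^mu_j(x_j)\,d\mu^m(x)\Bigr|:\ |u_1|,\dots,|u_m|\le1\Bigr\}.
\]

\begin{lem}\label{lem:cut}
For all $\beta\in\R$ and $\eps,\Gamma>0$ there are $\eta>0$ and $n_0$ with the following property. For every $(\cX,\mu)$ and all kernels $|f|,|f'|\le1$ with $\|f-f'\|_\mu\le\eta$:
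\begin{enumerate}
\item[(a)] $\|f-f'\|_\nu\le\eps$ whenever $H(\nu)\le\Gamma$;
\item[(b)] $\mu^{2n}(|R_f-R_{f'}|>\eps)\le e^{-\Gamma n}$ for $n\ge n_0$;
\item[(c)] $|\cP(\nu,f,\beta)-\cP(\nu,f',\beta)|\le\eps$ whenever $H(\nu)\le\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Splitting according to whether $d\nu/d\mu\le e^T$ at all $m$ arguments, and using \eqref{eq:ui}, we get for every kernel $|\psi|\le2$
\begin{equation}\label{eq:cutnu}
|\nu[\psi]|\le\|\psi\|_\nu\le e^{mT}\|\psi\|_\mu+2mH(\nu\mid\mu)/(T-1).
\end{equation}
This gives (a).

For (b), note that $R_f-R_{f'}$ is the U-statistic of the pairs $(x_i,x'_i)$ with kernel
\[
\psi=f\otimes f-f'\otimes f'=(f-f')\otimes f+f'\otimes(f-f').
\]
Freezing one group of variables in each term shows that $\|\psi\|_{\mu^2}\le2\eta$. Suppose that one of the events $\{\pm U(\psi)>\eps\}$ has probability larger than $e^{-\Gamma n}/2$. For $n\ge n_0$, parts (a) and (b) of Lemma \ref{lem:pin} with $\delta=1/4$ then provide a measure $\nu$ on $\cX^2$ with $H(\nu\mid\mu^2)\le2\Gamma+1$ and $|\nu[\psi]|>\eps/2$. For small $\eta$ this contradicts \eqref{eq:cutnu} on $(\cX^2,\mu^2)$.

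By (a), it suffices to prove (c) for $\nu=\mu$. Averaging over a partition does not increase the cut norm, so by \eqref{eq:L1} we may assume that $\cX$ is finite and that $\mu$ has full support. Take $y\in\cX^n$ with $\hat y\to\mu$. Then $\rho_y\le e^n\mu^n$ for large $n$. Given $\eps',\Gamma'>0$, part (b) shows that for small $\eta$ the first inequality of Lemma \ref{lem:comp} applies to $\rho_y$ with these parameters. Thus $|P_n(y,f)-P_n(y,f')|\le C_\beta(\eps'+1/\Gamma')$, and (c) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{sec:large}
We split $\cX^n$ into $e^{o(n)}$ symmetric pieces on which $U(h)$ is almost constant, and compute the Laplace transform of $W$ on each piece.

By the weak regularity lemma of Frieze and Kannan \cite{FK99}, for every $j\ge1$ there is a step kernel $|h^{(j)}|\le1$ with $\|h-h^{(j)}\|_\mu\le1/j$ whose number of classes is bounded in terms of $j$ and $m$ only. Let $\Pi$ be the common refinement of the partitions of $h^{(1)},\dots,h^{(j_n)}$, where $j_n\to\infty$ so slowly that $\Pi$ has at most $\log n$ classes.

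A \emph{cell} is a set of positive $\mu^n$-measure obtained by prescribing $\lfloor nU(h)\rfloor$, $\lfloor nU(h^2)\rfloor$ and $\hat x(A)$ for all $A\in\Pi$. Cells are invariant under permutations, there are $e^{o(n)}$ of them, and they cover $\cX^n$ up to a null set. We say that a sequence of measures $\nu=\nu_n$ \emph{matches} a sequence of cells $B=B_n$ if, uniformly in $x\in B$,
\begin{equation}\label{eq:match}
\begin{gathered}
U(h)=\nu[h]+o\bigl(\sqrt{n/N}\bigr),\qquad U(h^2)=\nu[h^2]+o(1),\\
\sum_{A\in\Pi}|\hat x(A)-\nu(A)|=o(1).
\end{gathered}
\end{equation}
For a cell $B$ put
\[
\Lambda_B(\beta)=\frac1n\log\E_Z\bigl[e^{\beta\sqrt{n/N}\,W}\mid B\bigr].
\]
Flipping one $Z_I$ changes $n\Lambda_B(\beta)$ by at most $|\beta|\sqrt{n/N}$. So its Doob martingale has increments $o(1)$ and total conditional variance at most $\beta^2n$. By Freedman's inequality \cite{Fre75}, for $|\beta|\le\beta_0$ and $\eps>0$,
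\begin{equation}\label{eq:conc}
\P\bigl(|\Lambda_B(\beta)-\E\Lambda_B(\beta)|>\eps\bigr)\le2e^{-cn},\qquad c=c(\eps,\beta_0)>0.
\end{equation}

\begin{lem}\label{lem:match}
\begin{enumerate}
\item[(a)] Cells with $\mu^n(B)=e^{-b}$, $b=O(n)$, are matched by measures with $H(\nu)\le b/n+o(1)$.
\item[(b)] Measures with $H(\nu)=O(1)$ match cells with $\mu^n(B)\ge e^{-nH(\nu)-o(n)}$.
\item[(c)] If $\nu$ matches $B$, $H(\nu)=O(1)$ and $\mu^n(B)\ge e^{-O(n)}$, then
\[
\E\Lambda_B(\beta)-\cF(\nu,h,\beta)\to0\qquad\text{locally uniformly in }\beta.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Use Lemma \ref{lem:pin} with $\delta=\sqrt N/n\to0$ and $u=\sqrt n$. Apply its part (c) to $h$, to $h^2$ and to the kernels $m^{-1}\sum_j\1_A(x_j)$, $A\in\Pi$. Each expected error is $O((\delta n)^{-1/2})=O(N^{-1/4})$. This is $o(1/\log n)$, and it is $o(\sqrt{n/N})$ because $N\ll n^2$. By Markov's inequality, some realization of $\nu$ has all the required properties.

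(b) Under $\nu^n$, each of the averages in \eqref{eq:match} has variance $O(1/n)$. So for suitable error terms, the set of $x$ satisfying \eqref{eq:match} has $\nu^n$-probability tending to one. By \eqref{eq:ent} its $\mu^n$-probability is at least $e^{-nH(\nu)-o(n)}$. Take the most probable cell that meets it.

(c) Fix $\beta$ and $\eps>0$, and let $\rho=\mu^n(\cdot\mid B)\le e^{O(n)}\mu^n$. By Lemmas \ref{lem:cut} and \ref{lem:comp}, there is a fixed $j$ such that for large $n$
\[
|\E F^Z(\rho,h)-\E F^g(\rho,h^{(j)})|\le\eps,\qquad|\cP(\nu,h,\beta)-\cP(\nu,h^{(j)},\beta)|\le\eps.
\]
The measure $\rho$ is exchangeable and fixes the number of coordinates in each class of $h^{(j)}$. Hence under $\rho$ the sequence of classes is a uniform rearrangement of a fixed word, and $\E F^g(\rho,h^{(j)})=P_n(x,h^{(j)})$ for any $x\in B$. By Lemma \ref{lem:finite} and \eqref{eq:match}, this equals $\cP(\nu,h^{(j)},\beta)+o(1)$. Finally,
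\[
\Lambda_B(\beta)=F^Z(\rho,h)+\tfrac12\beta^2\nu[h^2]+o(1)
\]
with a deterministic error bound. By \eqref{eq:L1} we obtain the convergence for each $\beta$. It is locally uniform because both sequences consist of convex functions and are pointwise bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Write $Q=Q^*_n(\alpha)$ and $\cE(\nu)=\cE(\nu,h,\alpha-H(\nu))$.

\emph{Upper bound.} Fix $\eps\in(0,1)$ and put $\beta_0=3\alpha/\eps$. For a cell $B$ with $\mu^n(B)=e^{-b}$ let $a_B=\eps+(Q-N\sup_BU(h))/\sqrt{Nn}$. For $\beta>0$, Markov's inequality gives
\begin{equation}\label{eq:chern}
\P_Z\bigl(B\cap\{S_n\ge Q+\eps\sqrt{Nn}\}\bigr)\le\exp\bigl(-b+n\Lambda_B(\beta)-n\beta a_B\bigr).
\end{equation}
We claim that for large $n$, every cell with $b\le(1-\eps)\alpha n$ admits a deterministic $\beta_B\in(0,\beta_0]$ with
\begin{equation}\label{eq:claim}
\E\Lambda_B(\beta_B)-\beta_Ba_B\le b/n-(1-\eps)\alpha.
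\end{equation}
If not, take offending cells along a subsequence, and measures $\nu$ as in Lemma \ref{lem:match}(a). Then $H(\nu)\le\alpha$ for large $n$, so \eqref{eq:Qstar} and \eqref{eq:match} give $a_B\ge\cE(\nu)+\eps/2$. Since $\cF(\nu,h,\beta)/\beta$ is nondecreasing, restricting the infimum in $\cE(\nu)$ to $\beta\le\beta_0$ increases it by at most $\alpha/\beta_0=\eps/3$. So there is $\beta\in(0,\beta_0]$ with
\[
\alpha-H(\nu)+\cF(\nu,h,\beta)\le\beta a_B.
\]
By Lemma \ref{lem:match}(c), $\E\Lambda_B(\beta)-\beta a_B\le b/n-\alpha+o(1)$. This contradiction proves the claim.

By \eqref{eq:conc} and a union bound, with probability tending to one we have $\Lambda_B(\beta_B)\le\E\Lambda_B(\beta_B)+\eps\alpha$ for all these cells. Then \eqref{eq:claim} bounds the left side of \eqref{eq:chern} by $e^{-(1-2\eps)\alpha n}$. For the other cells this bound is trivial. Summing over the $e^{o(n)}$ cells gives the upper bound.

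\emph{Lower bound.} Again we may pass to subsequences. Choose $\nu=\nu_n$ attaining the supremum in \eqref{eq:Qstar} up to $1$. By Proposition \ref{prop:F} we may assume that $H(\nu)\to\theta\le\alpha$ and $\cF(\nu,h,\cdot)\to\Psi$ pointwise, where $\Psi$ is even, convex and differentiable. Put
\[
t=\inf_{\beta>0}\frac{\alpha-\theta+\Psi(\beta)}\beta\ge0.
\]
Then $\limsup\cE(\nu)\le t$ and $\sup_{\beta\in\R}\{\beta t-\Psi(\beta)\}\le\alpha-\theta$.

Take cells $B$ as in Lemma \ref{lem:match}(b). By part (c) of that lemma, \eqref{eq:conc} and convexity, almost surely $\Lambda_B(\beta)\to\Psi(\beta)$ for all $\beta$. As $\Psi$ is finite and differentiable on $\R$, the G\"artner--Ellis theorem gives
\[
\P_Z\bigl(W>(t-\eps)\sqrt{Nn}\mid B\bigr)\ge e^{-(\alpha-\theta+o(1))n}.
\]
On the intersection of this event with $B$ we have $S_n\ge Q-2\eps\sqrt{Nn}$ for large $n$. Since $\mu^n(B)\ge e^{-(\theta+o(1))n}$, the lower bound follows.

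\emph{The annealed case.} As $p\to0$ and $y\to0$, we have $\log\E e^{y(Z_I-p)}=(1+o(1))py^2/2$. So whenever $\nu$ matches $B$,
\[
\frac1n\log\E\bigl[e^{\beta\sqrt{n/N}\,W}\mid B\bigr]=\tfrac12\beta^2\nu[h^2]+o(1)
\]
locally uniformly in $\beta$. The same two arguments apply with this function in place of $\Lambda_B$ and with $\beta^2\nu[h^2]/2$ in place of $\cF$. The infimum defining $\cE$ then equals $\sqrt{2\gamma\nu[h^2]}$.
\end{proof}

\section{Explicit rates for a fixed kernel}\label{sec:fixed}
When $\mu$ and $h$ do not depend on $n$, the quantiles can be turned into rates. Every nonzero degenerate kernel of order two falls under exactly one of the following two cases.

\begin{cor}\label{cor:fixed}
Let $\mu$ and $|h|\le1$ be fixed, with $\mu[h]=0$ and $\sigma^2=\mu[h^2]>0$, and let $n\ll N\ll n^2$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] Let $m=2$ and $\int h(\cdot,y)\,d\mu(y)=0$. Suppose that the integral operator with kernel $h$ on $L^2(\mu)$ has largest eigenvalue $\lambda>0$. For $\sqrt N\ll a\ll N$,
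\[
-\log\P_Z(S_n\ge a)\sim
\begin{cases}
\dfrac{a^2}{2N\sigma^2},&a\le\dfrac{n\sigma^2}{2\lambda},\\[2ex]
\dfrac{na}{2N\lambda}-\dfrac{n^2\sigma^2}{8N\lambda^2},&a\ge\dfrac{n\sigma^2}{2\lambda}.
\end{cases}
\]
\item[(b)] Let $m\ge2$ and $\nu[h]\le0$ for all $\nu$ with $H(\nu)<\infty$. For $\sqrt N\ll a\ll\sqrt{Nn}$ we have $-\log\P_Z(S_n\ge a)\sim a^2/(2N\sigma^2)$. Moreover,
\[
-\frac1n\log\P_Z\bigl(S_n\ge t\sqrt{Nn}\bigr)\to J(t)
\]
at every continuity point $t>0$ of the nondecreasing, $[0,\infty]$-valued function
\[
J(t)=\inf_{\nu:\ \nu[h]=0}\Bigl\{H(\nu)+\sup_{\beta\ge0}\bigl(\beta t-\cF(\nu,h,\beta)\bigr)\Bigr\}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) We first show that
\begin{equation}\label{eq:eig}
\sup\{\nu[h]:H(\nu)\le x\}\sim2\lambda x\qquad(x\downarrow0).
\end{equation}
For the lower bound take $d\nu/d\mu=1+\eta e$ with $\eta\to0$, where $e$ is an eigenfunction for $\lambda$; it is bounded and centered. For the upper bound fix $\delta>0$ and write $d\nu/d\mu-1=\phi+\phi'$, where $\phi$ is the part on $\{d\nu/d\mu\le1+\delta\}$. Then $\|\phi\|_2^2\le2(1+\delta)x$ and $\|\phi'\|_1=O(x)$. By degeneracy, $\nu[h]\le\lambda\|\phi\|_2^2+O(x^{3/2})$, which proves \eqref{eq:eig}.

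By Theorem \ref{thm:mod} applied to $h/\sigma$, for $1\ll s\ll n$ the quantity
\[
q(s)=\max_{0\le u\le s}\bigl\{2\lambda Nu/n+\sigma\sqrt{2N(s-u)}\bigr\}
\]
is a quenched $e^{-s}$-quantile up to $o(q(s))$. The asserted rate is the solution $s$ of $q(s)=a$, and it satisfies $1\ll s\ll n$. Since $q(cs)\ge\sqrt c\,q(s)$ for $c\ge1$, the claim follows by using the speeds $(1\pm\eps)s$.

(b) The first assertion follows in the same way, with $q(s)=\sigma\sqrt{2Ns}$. For the second, note that for $H(\nu)\le\alpha$,
\begin{equation}\label{eq:dual}
\cE(\nu,h,\alpha-H(\nu))\ge t\iff H(\nu)+\sup_{\beta\ge0}\bigl(\beta t-\cF(\nu,h,\beta)\bigr)\le\alpha.
\end{equation}
If $\alpha>J(t)$, then $\alpha>J(t')$ for some $t'>t$, and so $Q_n^*(\alpha)\ge t'\sqrt{Nn}$. By Theorem \ref{thm:large} it remains to show that $\limsup Q_n^*(\alpha)/\sqrt{Nn}<t$ when $0<\alpha<J(t)$.

Suppose this fails. Along a subsequence there are then $\nu_n$ with $H(\nu_n)\le\alpha$, $\nu_n[h]\to0$ and $\cE(\nu_n,h,\alpha-H(\nu_n))\ge t-o(1)$. By \eqref{eq:ui} we may assume that their densities converge weakly in $L^1(\mu)$ to the density of some $\nu$, and then $H(\nu)\le\liminf H(\nu_n)$. For step kernels $|f|\le1$ we have $\nu_n[f]\to\nu[f]$, and $\cP(\nu_n,f,\beta)\to\cP(\nu,f,\beta)$ by Lemma \ref{lem:finite}. By Lemma \ref{lem:cut} both limits extend to all kernels $|f|\le1$. Hence $\nu[h]=0$ and $\cF(\nu_n,h,\beta)\to\cF(\nu,h,\beta)$. Passing to the limit in \eqref{eq:dual} gives $J(t)\le\alpha$, a contradiction.
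\end{proof}

This proves the assertions of Remark \ref{rem:SK}. The upper tail is case (a) with $\sigma=\lambda=1$. For the lower tail apply case (b) to the kernel $-xy$, for which $\mu$ is the only law on $\{\pm1\}$ with mean value zero. Lemma \ref{lem:cover}, with $T=\{\pm1\}^n$, the group of sign changes, and the set $A$ of balanced words, identifies $\cF(\mu,-xy,\beta)$ with $F_{\rm SK}(\sqrt2\beta)$. The resulting rate is convex and finite exactly for $t\le\sqrt2P_*$, which gives \eqref{eq:SK}. The annealed quantile in Theorem \ref{thm:large} equals $\sqrt{2\alpha Nn}$.

More generally, for $m=2$ the kernel in case (b) is negative semidefinite, and so are its averages over finite partitions. By \eqref{eq:L1}, $\cF$ is then determined by the following Parisi formula, which we read off from a result of Chen \cite{Che24} extending that of Panchenko \cite{Pan18}.

Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\omega\wedge\omega'$ is uniform on $[0,1]$. For a left-continuous increasing path $q$ on $[0,1]$ of positive semidefinite $d\times d$ matrices, let $z^q$ be the centered $\R^d$-valued Gaussian process with covariance $q(\omega\wedge\omega')$. We write $|\cdot|$ for the Frobenius norm.

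\begin{prop}
Let $\nu$ be finitely supported in the unit ball of $\R^d$, and let $f(x,y)=\pm x\cdot y$. Then
\[
\cF(\nu,f,\beta)=\tfrac12\beta^2\nu[f^2]+\inf_{q,\psi}\Bigl\{\mathscr P(q,\psi)-\int\psi\,d\nu\Bigr\},
\]
where $\psi$ runs through the real functions on the support of $\nu$ and
\[
\mathscr P(q,\psi)=\E\log\iint e^{\sqrt2\beta z^q(\omega)\cdot x-\beta^2x\cdot q(1)x+\psi(x)}\,d\nu(x)\,d\mathfrak R(\omega)+\frac{\beta^2}2\int_0^1|q(u)|^2du .
\]
\end{prop}

\begin{proof}
Let $V$ be centered Gaussian with covariance $n\beta^2|n^{-1}\sum_ix_i(x_i')^{\mathsf T}|^2=n\beta^2R_f(x,x')+O(1)$. Theorem 1.1 of \cite{Che24} states that for every Lipschitz function $G$,
\[
\lim_{n\to\infty}\frac1n\E\log\int e^{V(x)-\E V(x)^2/2+nG(\hat x)}\,d\nu^n(x)=\sup_w\{\Theta(w)+G(w)\},
\]
where $w$ runs through the vectors indexed by the support of $\nu$, and $\Theta(w)=\inf_{q,\psi}\{\mathscr P(q,\psi)-\psi\cdot w\}$. Split the integral according to the polynomially many values of $\hat x$. By Gaussian concentration, \eqref{eq:gi} and Lemma \ref{lem:finite}, the left side is the supremum over probability vectors $w$ of $\cP(w,f,\beta)-H(w\mid\nu)+G(w)$. Both $\Theta$ and $\cP(\cdot,f,\beta)-H(\cdot\mid\nu)$ are upper semicontinuous and bounded above. Taking $G(w)=-c|w-\nu|$ and letting $c\to\infty$ gives $\cP(\nu,f,\beta)=\Theta(\nu)$.
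\end{proof}

\begin{rem}\label{rem:sharp}
Formula \eqref{eq:Q} is false without dilution. Let $m=2$ and $p=1$. Let $\mu$ be uniform on the residues modulo a prime $r=2k+1$ with $k$ even, and let $h(x,y)$ be $\sqrt{r/(2k)}$ times the Legendre symbol of $x-y$. This kernel is degenerate, has variance one, and has the eigenvalues $\pm(2k)^{-1/2}$, each with multiplicity $k$.

For fixed $r$, $S_n/\sqrt N$ converges in law to $(Y-Y')/(2\sqrt k)$, where $Y,Y'$ are independent $\chi^2_k$ variables. For $s=k/2$, \eqref{eq:eig} gives $Q_n(s)/\sqrt N\to\sqrt k$. But by Cram\'er's theorem, $\P(Y-Y'\ge2k)=e^{-(c+o(1))k}$ with
\[
c=\max_{0\le u<1}\bigl\{u+\tfrac12\log(1-u^2)\bigr\}<\tfrac12 .
\]
Since the Cram\'er rate is continuous, the upper bound in Definition \ref{def:q} fails for small $\eps$ if $r\to\infty$ slowly enough.
\end{rem}

\appendix
\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:pin}]
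We work under the exchangeable law $\mu^n(\cdot\mid B)$. Let $\mathcal G_k=\sigma(X_1,\dots,X_k)$, let $\nu_k$ be the conditional law of $X_n$ given $\mathcal G_k$, and put $e_k=\E H(\nu_k)$ for $0\le k<n$. By exchangeability, $\nu_k$ is the conditional law of every $X_j$ with $j>k$. The chain rule gives $\sum_ke_k=b$. Since $(\nu_k)$ is a martingale and $H$ is convex, $e_k$ is nondecreasing. With $\ell=\lceil\delta n\rceil$ we have $n-\ell-m\ge n/2$, and so
\[
\sum_{k=0}^{\ell-1}(e_{k+m}-e_k)\le m\,e_{\ell+m}\le2mb/n.
\]
Choose $k<\delta n$ with $e_{k+m}-e_k\le2mb/(\delta n^2)$, and put $\nu=\nu_k$.

Let $Y=\mu^n(B\mid\mathcal G_k)$. Given $\mathcal G_k$, the law of $(X_{k+1},\dots,X_n)$ has relative entropy $-\log Y$ with respect to $\mu^{n-k}$. By superadditivity, $(n-k)H(\nu)\le-\log Y$. Moreover,
\[
\mu^n(Y<e^{-b-u}\mid B)=e^b\int Y\1\{Y<e^{-b-u}\}\,d\mu^n\le e^{-u}.
\]
This proves (a).

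Let $\tau$ be the conditional law of $(X_{k+1},\dots,X_{k+m})$ given $\mathcal G_k$. All its marginals equal $\nu$, so the chain rule gives
\[
\E H(\tau\mid\nu^m)=\E H(\tau\mid\mu^m)-me_k=\sum_{j=0}^{m-1}(e_{k+j}-e_k)\le\frac{2m^2b}{\delta n^2}.
\]
By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\E\Bigl|\int f\,d\tau-\nu[f]\Bigr|\le2m\|f\|_\infty\sqrt{b/\delta}\,/n.
\end{equation}
Since $\E\int f\,d\tau=\E U(f)$, this proves (b).

Finally, let $U'$ be the U-statistic of $X_{k+1},\dots,X_n$ with kernel $f$, so that $\int f\,d\tau=\E[U'\mid\mathcal G_k]$. By exchangeability, each of $\E U(f)^2$, $\E U(f)U'$ and $\E(U')^2$ is within $C\|f\|_\infty^2/n$ of $\E f(X_I)f(X_{I'})$, where $I$ and $I'$ are disjoint. Hence $\E|U'-U(f)|\le C\|f\|_\infty n^{-1/2}$. Since $\operatorname{dist}(\cdot,J)$ is convex and $1$-Lipschitz, (c) follows from Jensen's inequality and \eqref{eq:pinsker}.
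\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
We prove the statements on $F^Z$. The comparison of two Gaussian models is the same computation without the error terms. Put $t=\beta\sqrt{s/N}$ and $f_I=f(x_I)$, and for $u\in[0,1]$ let
\begin{align*}
V_u(x)={}&\sqrt u\,t\sum_I(Z_I-p)f_I-\frac{u\beta^2s}2R_f(x,x)\\
&+\sqrt{1-u}\,\beta\sqrt{s/L}\sum_Ig_If'(x_I)-\frac{(1-u)\beta^2s}2R_{f'}(x,x).
\end{align*}
Let $\varphi(u)=s^{-1}\E\log\int e^{V_u}d\rho$. Let $\rho_u$ be the probability measure proportional to $e^{V_u}d\rho$, and let $\langle\cdot\rangle$ denote the average over independent $x,x'$ with law $\rho_u$.

Let $\psi_I(z)$ be the value of $\langle f_I\rangle$ when $Z_I$ is replaced by $z\in[0,1]$. This replacement changes the density of $\rho_u$ by a factor of at most $e^{2|t|K}\le e^2$. Therefore
\[
\psi_I'(Z_I)=\sqrt u\,t\bigl(\langle f_I^2\rangle-\langle f_I\rangle^2\bigr),\qquad\sup_z|\psi_I''(z)|\le2e^2ut^2K\langle f_I^2\rangle .
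\]
It follows that
\begin{align*}
\E(Z_I-p)\langle f_I\rangle&=p(1-p)\,\E[\psi_I(1)-\psi_I(0)]\\
&=p(1-p)\sqrt u\,t\;\E\bigl[\langle f_I^2\rangle-\langle f_I\rangle^2+O(|t|K\langle f_I^2\rangle)\bigr].
\end{align*}
We sum over $I$, use $pLt^2=\beta^2s$, and treat the $g_I$ by Gaussian integration by parts. The diagonal terms cancel up to the stated error, and for $0<u<1$
\begin{equation}\label{eq:der}
\varphi'(u)=-\frac{\beta^2}2\E\bigl\langle R_f(x,x')-R_{f'}(x,x')\bigr\rangle+O\bigl(\beta^2(p+|t|K)\bigr).
\end{equation}

For $\rho$-almost every $x$ we have $\E V_u(x)\ge-\beta^2s$. We also have $\E e^{2V_u(x)}\le e^{C\beta^2s}$, because $\log\E e^{y(Z_I-p)}\le2py^2$ for $|y|\le2$. So Jensen's inequality gives
\[
\E H(\rho_u\mid\rho)\le\E\log\int e^{2V_u}d\rho-2\,\E\log\int e^{V_u}d\rho\le C\beta^2s.
\]
By \eqref{eq:ent} and the hypothesis, $\E(\rho_u\otimes\rho_u)(|R_f-R_{f'}|>\eps)\le C_\beta/\Gamma$. Since $|R_f-R_{f'}|\le4$ by the Cauchy--Schwarz inequality, integrating \eqref{eq:der} proves the bound on the expectations.

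For the variance take $u=1$. Flipping $Z_I$ changes $sF^Z(\rho,f)$ by at most $e^2|t|\langle|f_I|\rangle$. By the Efron--Stein inequality,
\[
s^2\,\V F^Z(\rho,f)\le e^4pt^2\sum_I\E\langle f_I^2\rangle\le2e^4\beta^2s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
By transitivity, $e^{\Phi(T)}$ is the average of $e^{\Phi(\pi A)}$ over the group elements $\pi$. All the $\Phi(\pi A)$ have the same law, so the first inequality follows from Jensen's inequality.

Let $k=\lfloor c|T|/|A|\rfloor$. A given point is missed by $k$ independent uniform translates of $A$ with probability at most $e^{-k|A|/|T|}<1/|T|$. So there are translates $A_1,\dots,A_k$ that cover $T$, and then $\Phi(T)\le\log c+\max_j\Phi(A_j)$. By Gaussian concentration, each $\Phi(A_j)-\E\Phi(A)$ is sub-Gaussian with variance parameter $v$. Their maximum therefore has expectation at most $\sqrt{2v\log k}$.
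\end{proof}

\end{document}
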